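# Efficient Adaptive Online Learning Beyond Euclidean Geometry via Weighted Frequent Directions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Frequent directions (FD) with sketching size $\tau$ brings the space and average time of full-matrix adaptive online learning in dimension $d$ down to $O(\tau d)$. Existing analyses charge for the part of the gradients missed by the sketch in the Euclidean norm, which is expensive when that part is dense noise. We propose a deterministic method, ADA-WFD, that has the same complexities and charges for it in the norm dual to the comparator's. For every $p\in[1,2]$ with conjugate exponent $q$, its regret against any $\boldsymbol\beta^*$ is, up to logarithmic factors and a lower-order term,
$$\sqrt{\tau\sum\nolimits_t\langle\mathbf g_t,\boldsymbol\beta^*\rangle^2}+\|\boldsymbol\beta^*\|_p\,\mathcal E_{\lfloor\tau/2\rfloor,q}.$$
Here $\mathcal E_{k,q}$ is the smallest $\ell_q$ norm of the column errors of a rank-$k$ approximation to the gradient matrix. For $p=1$, this can improve on the Euclidean bounds by a factor of nearly $\sqrt d$. On an explicit sequence, ADA-WFD has regret $\tilde O(\sqrt T)$, while full-matrix ADAGRAD and its FD variants have linear regret. We also prove a nuclear-norm version, and show that the dependence of our bound on $q$ is nearly optimal.

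**Index Terms**—Online learning, frequent directions, adaptive subgradient methods, non-Euclidean geometry

## 1 Introduction

Adaptive subgradient methods (ADAGRAD) [1] fit their geometry to the gradients observed so far. The full-matrix version, ADA-FULL, exploits correlations among coordinates but stores a $d\times d$ matrix. Wan and Zhang [2] replaced this matrix with a frequent directions sketch [3]. Their methods, ADA-FD and ADA-FFD, use $O(\tau d)$ space and retain the regret bound of ADA-FULL up to a sketching error. That error was later reduced by Feinberg *et al.* [4] and by Yang *et al.* [5], [6]. A related line of work sketches Newton-type methods [7], [8].

All these guarantees contain a term at least as large as the Euclidean distance from the gradient matrix to a low-rank matrix. Suppose that each gradient is a large low-rank component plus noise of unit size in every coordinate. This distance is then of order $\sqrt{dT}$, even if the comparator is sparse. Exponentiated gradient [9] handles such noise at cost $\sqrt{T\log d}$, but pays for the full magnitude of the low-rank component. We ask whether a sketched method can have both advantages without knowing the low-rank subspace.

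We show that it can. Our method, adaptive online learning via weighted frequent directions (ADA-WFD), regresses each gradient on the sketch. One first-order learner receives the regression coefficients, and another receives the residual. The second learner also chooses the metric in which the regression and the sketching are performed. We obtain the following results.

- For every $\ell_p$ norm with $1\le p\le2$, ADA-WFD attains the bound in the abstract with $O(\tau d)$ space and $O(\tau d)$ average time per round (Theorem 2). An extra factor $\log d$ in both gives the best $p$ and the best rank in hindsight (Corollary 1).
- The same type of bound holds for the nuclear norm, with the residual measured in operator norm (Theorem 3).
- The improvement concerns actual regret as well as upper bounds (Proposition 1), and the price paid for the geometry is nearly optimal (Proposition 2).

To our knowledge, these are the first such bounds for $p<2$ and for the nuclear norm. They hold for every gradient sequence, including adaptively chosen ones.

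## 2 Related Work

We first recall the sketched variants of ADAGRAD, and then other adaptive bounds and the tools that we borrow.

### 2.1 ADAGRAD and Frequent Directions

In round $t=1,\dots,T$, the learner plays $\boldsymbol\beta_t\in\mathbb R^d$, incurs a convex loss $f_t(\boldsymbol\beta_t)$, and observes $\mathbf g_t\in\partial f_t(\boldsymbol\beta_t)$. As in the theorems of [2], there is no constraint or composite term. The regret against $\boldsymbol\beta^*\in\mathbb R^d$ is
$$R(T)=\sum_{t=1}^T\big(f_t(\boldsymbol\beta_t)-f_t(\boldsymbol\beta^*)\big)\le\sum_{t=1}^T\langle\mathbf g_t,\boldsymbol\beta_t-\boldsymbol\beta^*\rangle .$$
Let $C_t=[\mathbf g_1,\dots,\mathbf g_t]^\top$ and $G_t=C_t^\top C_t$. For $q\in[2,\infty]$, define
$$\mathcal E_{k,q}=\min_{\operatorname{rank}(A)\le k}\Big\|\big(\|(C_T-A)_{\cdot i}\|_2\big)_{i=1}^d\Big\|_q .$$
Thus $\mathcal E_{k,2}^2$ is the sum of all but the $k$ largest eigenvalues of $G_T$, and $\mathcal E_{k,\infty}\le\mathcal E_{k,2}\le\sqrt d\,\mathcal E_{k,\infty}$. We assume $T\ge2$ and $1\le\tau\le d$.

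FD keeps its sketch small by subtracting an amount $\sigma_t$ from its squared singular values. It guarantees $\Delta_T:=\sum_t\sigma_t\le\mathcal E_{k,2}^2/(\tau-k)$ for $k<\tau$ [3]. Suppressing the Euclidean norms of the comparator and the iterates, the known bounds with $O(\tau d)$ space are as follows.

| Method | Order of the regret bound |
|---|---|
| ADA-FD and ADA-FFD, dual averaging [2] | $\operatorname{tr}(G_T^{1/2})+\sum_t\sqrt{\sigma_t}$ |
| S-AdaGrad [4] | $\operatorname{tr}(G_T^{1/2})+\sqrt{d(d-\tau)\Delta_T}$ |
| FTSL [5], [6] | $\operatorname{tr}(G_T^{1/2})+\sqrt{\Delta_T}$ |

Note that $\operatorname{tr}(G_T^{1/2})\ge\sqrt{\operatorname{tr}G_T}\ge\mathcal E_{k,2}$. Hence, even removing the sketching error entirely would leave the Euclidean cost of the noise.

### 2.2 Comparator-Dependent and Non-Euclidean Bounds

Luo *et al.* [7] combined FD with online Newton step (ONS). Building on their work, van Erven *et al.* [8] proposed MetaGrad Sketch. On a domain of Euclidean radius $D$, and for $k\le\tau/2$, its tuned bound is
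$$\sqrt{\tau\sum\nolimits_t\langle\mathbf g_t,\boldsymbol\beta_t-\boldsymbol\beta^*\rangle^2}+D\,\mathcal E_{k,2},$$
up to logarithms and lower-order terms. This is the closest predecessor of our result. Without sketching, a bound of order $\sqrt{\operatorname{rank}(G_T)}\,\|C_T\boldsymbol\beta^*\|_2$ is available up to logarithms [10]. Cutkosky and Sarlos [11] obtain a full-matrix bound in linear space when the gradient sum is strongly aligned with the comparator, and a diagonal bound otherwise.

For $p<2$, fixed quadratic proximal functions are suboptimal on $\ell_p$ balls [12]. ZigZag [13] attains the empirical Rademacher complexity of such balls in supervised problems, but this complexity grows with the magnitude of the low-rank component. Low-rank structure has also been studied for experts with bounded losses [14] and for structured loss spaces [15].

Several of our ingredients are known. The log-determinant analysis of FD comes from [7], and radial potentials for unconstrained learning appear in [16]. Adding the predictions of several learners is due to Cutkosky [17]. Our residual learners are Burkholder-type constructions in the spirit of [18], where a trace-exponential potential is also used. They rely on the pathwise Doob inequality [19] and on the classical Rademacher–Menshov dyadic decomposition, and their increasing weights resemble those of online load balancing [20].

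## 3 Sketched Methods for Non-Euclidean Geometry

We describe ADA-WFD for a general norm, specialize it to the $\ell_p$ and nuclear norms, and then compare it with earlier methods.

### 3.1 Adaptive Online Learning via Weighted FD

Fix a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, and suppose that $\|\mathbf g_t\|_*\le L$ for a known $L>0$. Let $\nu$ be a nonnegative function on positive semidefinite $d\times d$ matrices that is monotone, subadditive and positively homogeneous, with $\nu(\mathbf g\mathbf g^\top)=\|\mathbf g\|_*^2$. We measure the approximation error by
$$\mathcal E_k=\inf_{\operatorname{rank}(A)\le k}\nu\big((C_T-A)^\top(C_T-A)\big)^{1/2}.$$
The geometry enters the algorithm only through the following subroutine.

**Definition 1.** Let $K\ge1$. A *$K$-residual learner* starts with a matrix $Q_0$ and runs for at most $T$ steps. In step $s$, it outputs $\mathbf u_s$, receives $\mathbf x_s$ with $\|\mathbf x_s\|_*\le1$, outputs $Q_s$, and may then halt. For $s=0$ and every step $s$ that it performs, the following hold.

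- **(R1)** $0\preceq Q_0\preceq\dots\preceq Q_s$, and $\operatorname{tr}(Q_sH)\le\nu(H)$ for all $H\succeq0$.
- **(R2)** $\|\sum_{l\le s}\mathbf x_l\|_*\le K$ and $\nu(\sum_{l\le s}\mathbf x_l\mathbf x_l^\top)\le K^2$.
- **(R3)** $\sum_{l\le s}\langle\mathbf x_l,\mathbf u_l\rangle\le\sum_{l\le s}\mathbf x_l^\top Q_l\mathbf x_l-2\cdot\mathbb 1[\text{it halts in step }s]$.

Given a sketch $S$ and a weight matrix $P\succeq0$, we decompose a gradient $\mathbf g$ by ridge regression:
$$M=I+SPS^\top,\qquad\mathbf a=M^{-1}SP\mathbf g,\qquad\mathbf r=\mathbf g-S^\top\mathbf a.\tag{1}$$
For any $\mathbf w$ and $\mathbf z$, the point $\boldsymbol\beta=\mathbf w+PS^\top M^{-1}(\mathbf z-S\mathbf w)$ can be computed before $\mathbf g$ is seen. It satisfies
$$\langle\mathbf g,\boldsymbol\beta-\boldsymbol\beta^*\rangle=\langle\mathbf r,\mathbf w-\boldsymbol\beta^*\rangle+\langle\mathbf a,\mathbf z-S\boldsymbol\beta^*\rangle.\tag{2}$$
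The residual learner supplies $\mathbf w$. The vector $\mathbf z$ is a multiple of a vector $\mathbf b$ that accumulates the coefficients and is compressed along with the sketch.

When $S$ has $2\tau$ rows, we shrink it in the metric $P$. Compute an eigendecomposition $SPS^\top=U\operatorname{diag}(\lambda_1,\dots,\lambda_{2\tau})U^\top$ with $\lambda_1\ge\dots\ge\lambda_{2\tau}$, and let $\sigma=\lambda_\tau$. Put $c_i=\sigma/\lambda_i$ if $\lambda_i>\sigma$, and $c_i=1$ otherwise. Define
$$F=\text{the first }\tau-1\text{ rows of }\operatorname{diag}(\sqrt{1-c_i})U^\top,\qquad\bar F=\operatorname{diag}(\sqrt{c_i})U^\top.\tag{3}$$
The omitted rows are zero, so $F^\top F+\bar F^\top\bar F=I$. We keep $FS$ and discard $\bar FS$.

Algorithm 1 runs in epochs. The scale $\rho$ estimates $\mathcal E_k$, and $\omega$ is the stake placed on the residual learner. To *start an epoch* means to make $S$ and $\mathbf b$ empty, set $\Delta=0$, restart the residual learner, and set $P=\Gamma Q_0/\rho^2$. Products over an empty dimension are zero, and $\mathbf z_t=\mathbf 0$ if $N=0$.

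**Algorithm 1. ADA-WFD**

1. **Input:** $T$, $\tau$, $L$, $\epsilon>0$, and a $K$-residual learner.
2. Set $\Lambda=\ln(1+T)$, $\Gamma=8\tau\Lambda$, $\eta=\Gamma^{-1/2}$, $\rho=2K\Gamma L$, $\omega=\epsilon/2$, and $N=\alpha=0$. Start an epoch.
3. **For** $t=1,\dots,T$, perform steps 4–10.
4. Get $\mathbf u$ from the residual learner. Set $\mathbf w_t=(\omega/\rho)\mathbf u$ and $\mathbf z_t=\epsilon\eta e^{-\eta^2\alpha}\frac{\sinh(\eta N)}{N}\mathbf b$.
5. Play $\boldsymbol\beta_t=\mathbf w_t+PS^\top(I+SPS^\top)^{-1}(\mathbf z_t-S\mathbf w_t)$. Receive $\mathbf g_t$ and compute $\mathbf a_t,\mathbf r_t$ by (1).
6. Set $N\leftarrow(N^2-2\langle\mathbf b,\mathbf a_t\rangle+\|\mathbf a_t\|_2^2)^{1/2}$, $\alpha\leftarrow\alpha+\|\mathbf a_t\|_2^2$, and $\mathbf b\leftarrow\mathbf b-\mathbf a_t$.
7. Append the row $\mathbf g_t^\top$ to $S$ and the entry $0$ to $\mathbf b$.
8. Send $\mathbf r_t/\rho$ to the residual learner, get $Q$, and set $P\leftarrow\Gamma Q/\rho^2$.
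9. If $S$ has $2\tau$ rows, compute (3) and set $S\leftarrow FS$, $\mathbf b\leftarrow F\mathbf b$, and $\Delta\leftarrow\Delta+\sigma$.
10. If the residual learner has halted, set $\omega\leftarrow3\omega/2$ and start an epoch. Otherwise, if $\Delta>\Lambda$, set $\omega\leftarrow\omega/2$ and $\rho\leftarrow2\rho$, and start an epoch.

**Theorem 1.** *Suppose that $\|\mathbf g_t\|_*\le L$ for all $t$. For every $\boldsymbol\beta^*\in\mathbb R^d$ and every integer $0\le k<\tau$, Algorithm 1 ensures*
$$R(T)\le2\epsilon+5B\ln\big(5T(1+B/\epsilon)\big),\tag{4}$$
*where $\Gamma=8\tau\ln(1+T)$ and*
$$B=\sqrt\Gamma\,\|C_T\boldsymbol\beta^*\|_2+K\|\boldsymbol\beta^*\|\left(6\sqrt{\frac{\tau}{\tau-k}}\,\mathcal E_k+2K\Gamma L\right).$$

### 3.2 The $\ell_p$ Norms

Let $2\le q<\infty$ and $1/p+1/q=1$. We take $\nu(H)=\|(H_{11},\dots,H_{dd})\|_{q/2}$, so that $\mathcal E_k=\mathcal E_{k,q}$. Algorithm 2 raises the weight of a coordinate when its residuals accumulate. Its vector operations are coordinatewise, with $0^0=1$ and $\operatorname{sgn}(0)=0$.

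**Algorithm 2. Residual Learner for $\ell_p$**

1. Initialize $\mathbf y=\mathbf m=\mathbf v=\mathbf 0$.
2. At all times, let $\boldsymbol\mu=\max(\mathbf m,\sqrt{\mathbf v})$ and $Q=\operatorname{diag}(\boldsymbol\pi)/8$. Here $\pi_i=2^{j_i}d^{-(q-2)/q}$, and $j_i$ is the least nonnegative integer for which $\pi_i\ge\mu_i^{q-2}$.
3. In each step, output $\mathbf u=\operatorname{sgn}(\mathbf y)\big(|\mathbf y|^{q-1}-\mathbf m^{q-1}/2\big)$ and receive $\mathbf x$.
4. With $\boldsymbol\delta=-\mathbf x/(4q)$, set $\mathbf y\leftarrow\mathbf y+\boldsymbol\delta$, then $\mathbf m\leftarrow\max(\mathbf m,|\mathbf y|)$ and $\mathbf v\leftarrow\mathbf v+\boldsymbol\delta^2$.
5. Output $Q$. Halt if $\sum_i(m_i^q+v_i^{q/2})\ge2$, and otherwise return to step 3.

#### 3.2.1 Computational Complexity

We count real arithmetic operations and evaluations of elementary functions. Storing $S$, the diagonal of $P$, and $M^{-1}$ takes $O(\tau d)$ space. Predicting, computing (1), and updating $M^{-1}$ after a row is appended take $O(\tau d)$ time. A shrink takes $O(\tau^2d)$ time and occurs at most once in $\tau+1$ rounds.

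It remains to count weight changes. Section 4.3 shows that $\|\boldsymbol\pi\|_{q/(q-2)}\le7$. By Hölder's inequality, the number of changes in an epoch is therefore at most
$$\sum_ij_i\le\sum_i2^{j_i}=d^{(q-2)/q}\|\boldsymbol\pi\|_1\le7d.$$
In an epoch of $n$ rounds, each change is a rank-one update of $M^{-1}$ and costs $O(\min(\tau,n)^2)=O(\tau n)$. The average time per round is thus $O(\tau d)$.

#### 3.2.2 Theoretical Guarantees

**Theorem 2.** *Algorithm 2 is a $7q$-residual learner. Consequently, let $p\in[1,2]$ have conjugate exponent $q\in[2,\infty]$, let $\bar q=\min\{q,\max(2,\ln d)\}$, and suppose that $\|\mathbf g_t\|_q\le L$. Run ADA-WFD with exponent $\bar q$ and gradient bound $eL$. It uses $O(\tau d)$ space and average time, and for all $\boldsymbol\beta^*$ and $k\le\tau/2$ it satisfies (4) with*
$$B=O\Big(\sqrt{\tau\ln T}\,\|C_T\boldsymbol\beta^*\|_2+\bar q\,\|\boldsymbol\beta^*\|_p\,\mathcal E_{k,q}+\bar q^2\tau L\|\boldsymbol\beta^*\|_p\ln T\Big).\tag{5}$$
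*The hidden constant is absolute.*

For fixed $p>1$, the bound has no explicit dependence on $d$. Neither $p$ nor the rank has to be chosen in advance. From now on, $\tilde O$ hides factors polylogarithmic in $T$, $d$ and $2+L\|\boldsymbol\beta^*\|/\epsilon$.

**Corollary 1.** *Suppose that $\|\mathbf g_t\|_2\le L_2$ and $\|\mathbf g_t\|_\infty\le L_\infty$ for known $L_\infty\le L_2\le\sqrt dL_\infty$, and put $L_q=L_2^{2/q}L_\infty^{1-2/q}$. A deterministic algorithm with $O(\tau d\log(2d))$ space and average time ensures, for all $\boldsymbol\beta^*$,*
$$R(T)\le2\epsilon+\tilde O\Big(\inf_{p\in[1,2],\ 0\le k\le\tau/2}\Big\{\sqrt{k+1}\,\|C_T\boldsymbol\beta^*\|_2+\|\boldsymbol\beta^*\|_p\big(\mathcal E_{k,q}+(k+1)L_q\big)\Big\}\Big).$$

### 3.3 The Nuclear Norm

Let $d=n^2$ and identify $\mathbb R^d$ with $\mathbb R^{n\times n}$. If $\mathbf x$ represents the matrix $X$, put
$$\mathcal D(\mathbf x)=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix},\qquad\nu\Big(\sum_l\mathbf x_l\mathbf x_l^\top\Big)=\Big\|\sum_l\mathcal D(\mathbf x_l)^2\Big\|_{\rm op}.$$
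The matrix $\sum_l\mathcal D(\mathbf x_l)^2$ is a positive linear function of $\sum_l\mathbf x_l\mathbf x_l^\top$. Hence $\nu$ is well defined and has the properties required in Section 3.1. Write $\mathcal E_{k,\rm op}$ for the resulting error. It satisfies $\mathcal E_{k,\rm op}\le\mathcal E_{k,2}$.

The natural weight is now a matrix exponential. However, the exponential is not operator monotone, so (R1) could fail. We use an increasing majorant built from dyadic increments. Let $\overline{\operatorname{tr}}=\frac1{2n}\operatorname{tr}$, and let $s^-$ be the integer obtained from $s$ by clearing its lowest nonzero binary digit.

**Algorithm 3. Residual Learner for the Nuclear Norm**

1. Set $J=\lfloor\log_2T\rfloor+2$, $\gamma=3J$, $X_0=V_0=0$, $Z_0=I$, and $W_0=JI$.
2. For $s\ge0$, define the symmetric matrix $Q_s$ by $\mathbf x^\top Q_s\mathbf x=\gamma^{-2}\,\overline{\operatorname{tr}}(W_s\mathcal D(\mathbf x)^2)$.
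3. In step $s$, output the vector $\mathbf u_s$ defined by $\langle\mathbf x,\mathbf u_s\rangle=\gamma^{-1}\overline{\operatorname{tr}}(e^{X_{s-1}-V_{s-1}}\mathcal D(\mathbf x))$, and receive $\mathbf x_s$.
4. Set $Y_s=\mathcal D(\mathbf x_s)/\gamma$, $X_s=X_{s-1}-Y_s$, $V_s=V_{s-1}+Y_s^2$, $Z_s=e^{V_s/2}$, and $W_s=W_{s-1}+J(Z_s-Z_{s^-})^2$.
5. Output $Q_s$. Halt if $\Phi_s:=\overline{\operatorname{tr}}\,e^{X_s-V_s}+\overline{\operatorname{tr}}\,e^{V_s}\ge4$, and otherwise return to step 3.

#### 3.3.1 Computational Complexity

After step $s$, only the matrices $Z_l$ with $l$ in the chain $s,s^-,(s^-)^-,\dots,0$ are needed later. The matrix $Q_s$ is stored through $W_s$ and can be applied in $O(n^3)$ time. Recomputing $M$ in every round gives $O((\tau+\log T)d)$ space and $O(\tau d^{3/2}+\tau^2d)$ time per round.

#### 3.3.2 Theoretical Guarantees

**Theorem 3.** *Algorithm 3 is a $K$-residual learner with $K=7J\ln(8n)$. Consequently, if $\|\mathbf g_t\|_{\rm op}\le L$, then for all $\boldsymbol\beta^*$ and $k\le\tau/2$, ADA-WFD ensures*
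$$R(T)\le2\epsilon+\tilde O\Big(\sqrt\tau\,\|C_T\boldsymbol\beta^*\|_2+\|\boldsymbol\beta^*\|_{\rm nuc}\big(\mathcal E_{k,\rm op}+\tau L\big)\Big).$$

### 3.4 Discussions

We first compare with the bounds in Section 2.1. Taking $p=2$ and $k=0$ in Corollary 1 gives $2\epsilon+\tilde O(\|\boldsymbol\beta^*\|_2(\sqrt{\operatorname{tr}G_T}+L_2))$. The corollary thus recovers all those bounds up to logarithms and lower-order terms. We claim no advance for $p=2$, where our bound has the same form as that of [8]. The gain comes from $p<2$, as the next result shows. Its proof adapts a classical Hadamard argument [21].

**Proposition 1.** *Let $d\ge4$ be a power of two and $T=d/2$. There are a 2-sparse $\boldsymbol\beta^*$ and a family of sequences of linear losses with the following properties.*

1. *ADA-WFD with $p=1$, $\tau=2$ and $\epsilon=1$ has $R(T)\le\tilde O(\sqrt T)$ on every sequence.*
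2. *Every deterministic algorithm with $\boldsymbol\beta_t\in\operatorname{span}(\mathbf g_1,\dots,\mathbf g_{t-1})$ has $R(T)\ge2T$ on some sequence.*
3. *On every sequence, each column of $C_T$ has Euclidean norm at least $T-\sqrt T$. Moreover, $\sqrt{\operatorname{rank}(G_T)}\,\|C_T\boldsymbol\beta^*\|_2=2T$, and $\mathcal E_{k,2}\ge T$ for all $k\le T/2$.*

The second property covers ADA-FULL, ADA-FD, ADA-FFD, S-AdaGrad, FTSL and ONS, when run on $\mathbb R^d$ from the origin with any parameters. By the third, the bounds for diagonal ADAGRAD and exponentiated gradient, and those of [8], [10], [13], are all $\Omega(T)$ on these sequences.

Next, consider the coefficient $\bar q$ of the approximation error in (5). Standard mirror descent pays $\sqrt{\bar q}$, but that factor is unattainable here. The proof uses the tree construction of [22].

**Proposition 2.** *Let $m\ge2$, $n\ge1$, $d=2^m$ and $T=mn$. For every deterministic algorithm, regardless of its memory, there are linear losses with $\mathbf g_t\in\{-1,0,1\}^d$ and a standard basis vector $\boldsymbol\beta^*$ such that, for all $k\ge1$ and $q\in[m,\infty]$,*
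$$R(T)\ge m\sqrt{n/3},\qquad\|C_T\boldsymbol\beta^*\|_2=\sqrt{mn},\qquad\mathcal E_{k,q}\le2\sqrt{n\lceil m/k\rceil}.$$
*Hence the coefficient $\bar q$ of $\mathcal E_{k,q}$ in (5) cannot be replaced by $\bar q^{1-c}$ for any fixed $c\in(0,1)$, even if extra powers of $\ln T$ are allowed.*

Finally, our results have costs that those of [2], [5] do not. The algorithm takes $T$ and $L$ as inputs, and the bounds contain logarithmic factors. Some logarithmic factor is unavoidable when the regret at the origin is constant [23], but we have not optimized its power. We also do not treat constrained domains.

## 4 Theoretical Analysis

Write $S_t$ and $P_t$ for the sketch and the weight at the beginning of round $t$, and $P_t^+$ for the weight computed in step 8 of that round. Within an epoch, $\rho$ and $\omega$ are constant.

### 4.1 Supporting Results

We follow the two quantities
$$\Xi(S,P)=S^\top(I+SPS^\top)^{-1}S,\qquad\Omega(S,P)=\ln\det(I+SPS^\top),$$
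which vanish when $S$ is empty. The first lemma shows that $\Omega$ pays for a residual even in a metric chosen after that residual is seen.

**Lemma 1.** *Let $P^+\succeq P\succeq0$, let $M,\mathbf a,\mathbf r$ be given by (1), and let $S^+$ be $S$ with the row $\mathbf g^\top$ appended. Then*
$$\|\mathbf a\|_2^2\le\mathbf a^\top M\mathbf a\le\mathbf g^\top P\mathbf g,\tag{6}$$
$$\Xi(S^+,P^+)\preceq\Xi(S,P)+\mathbf r\mathbf r^\top,\tag{7}$$
$$\Omega(S^+,P^+)\ge\Omega(S,P)+\ln\big(1+\|\mathbf a\|_2^2+\mathbf r^\top P^+\mathbf r\big).\tag{8}$$

*Proof.* From $M\mathbf a=SP\mathbf g$ we get $\mathbf a=SP\mathbf r$. Therefore
$$\ell:=\mathbf g^\top P\mathbf g-\mathbf a^\top M\mathbf a=\mathbf g^\top P\mathbf r=\mathbf r^\top P\mathbf r+\|\mathbf a\|_2^2\ge0.$$
Together with $M\succeq I$, this proves (6). Let $H=\begin{pmatrix}I&\mathbf 0\\\mathbf a^\top&1\end{pmatrix}$. Direct multiplication gives
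$$I+S^+P(S^+)^\top=H\begin{pmatrix}M&\mathbf 0\\\mathbf 0^\top&1+\ell\end{pmatrix}H^\top,\qquad S^+=H\begin{pmatrix}S\\\mathbf r^\top\end{pmatrix}.$$
It follows that
$$\Xi(S^+,P)=\Xi(S,P)+\frac{\mathbf r\mathbf r^\top}{1+\ell},\qquad\Omega(S^+,P)=\Omega(S,P)+\ln(1+\ell).$$
Since $\Xi$ is nonincreasing in $P$, we obtain (7). With $D=P^+-P$, Sylvester's determinant identity gives
$$\Omega(S^+,P^+)-\Omega(S^+,P)=\ln\det\big(I+D^{1/2}\Xi(S^+,P)D^{1/2}\big)\ge\ln\Big(1+\frac{\mathbf r^\top D\mathbf r}{1+\ell}\Big).$$
Adding $\ln(1+\ell)$ proves (8). □

**Lemma 2.** *A shrink satisfies $\Xi(FS,P)\preceq\Xi(S,P)$ and $\Omega(FS,P)\ge\Omega(S,P)-2\tau\sigma$.*

*Proof.* Let $\mathbf s_i^\top$ be the rows of $U^\top S$. Then
$$\Xi(FS,P)=\sum_i\frac{(1-c_i)\mathbf s_i\mathbf s_i^\top}{1+(1-c_i)\lambda_i}\preceq\sum_i\frac{\mathbf s_i\mathbf s_i^\top}{1+\lambda_i}=\Xi(S,P).$$
Each of the $2\tau$ terms $\ln(1+\lambda_i)$ of $\Omega$ decreases by at most $c_i\lambda_i\le\sigma$. □

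**Lemma 3.** *In every epoch $\mathcal I$, the following hold.*

*(a) For $t\in\mathcal I$, we have $\|\mathbf a_t\|_2\le1$ and $\|\mathbf r_t\|_*\le\rho/\sqrt\Gamma$. In particular, the inputs of the residual learner are admissible.*

*(b) $\sum_{t\in\mathcal I}\big(\|\mathbf a_t\|_2^2+\mathbf r_t^\top P_t^+\mathbf r_t\big)\le\Gamma$.*

*(c) For every $k<\tau$, the final value of $\Delta$ satisfies $(\tau-k)\Delta\le\Gamma\mathcal E_k^2/\rho^2$.*

*Proof.* (a) We use induction over the rounds of the epoch, so (R1) and (R2) are available for the steps before round $t$. By (R1) and $\rho\ge2K\Gamma L$,
$$\mathbf g_t^\top P_t\mathbf g_t\le\Gamma L^2/\rho^2\le1.$$
Thus $\|\mathbf a_t\|_2\le1$ by (6). Inequality (7) and Lemma 2 give $\Xi(S_t,P_t)\preceq\sum_{s\in\mathcal I,\,s<t}\mathbf r_s\mathbf r_s^\top$, so $\nu(\Xi(S_t,P_t))\le K^2\rho^2$ by (R2). The Cauchy–Schwarz inequality and (6) imply
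$$(S_t^\top\mathbf a_t)(S_t^\top\mathbf a_t)^\top\preceq(\mathbf g_t^\top P_t\mathbf g_t)\,\Xi(S_t,P_t).$$
Applying $\nu$ yields $\|S_t^\top\mathbf a_t\|_*\le K\sqrt\Gamma L$. Hence
$$\|\mathbf r_t\|_*\le L+K\sqrt\Gamma L\le2K\sqrt\Gamma L\le\rho/\sqrt\Gamma.$$

(b) Let $\zeta_t=\|\mathbf a_t\|_2^2+\mathbf r_t^\top P_t^+\mathbf r_t$. By (a) and (R1), $\zeta_t\le2$, and therefore $\zeta_t\le2\ln(1+\zeta_t)$.

Consider $S$ and $P$ just after step 8 in the last round of the epoch. The earlier shrinks have total $\sigma$ at most $\Lambda$, since otherwise the epoch would have ended. Also, $F^\top F\preceq I$ implies $S^\top S\preceq\sum_{t\in\mathcal I}\mathbf g_t\mathbf g_t^\top$. By (R1), $\operatorname{tr}(SPS^\top)\le T\Gamma L^2/\rho^2\le T$. Since $S$ has at most $2\tau$ rows, $\Omega(S,P)\le2\tau\Lambda$. Summing (8) and using Lemma 2, we obtain
$$\sum_{t\in\mathcal I}\ln(1+\zeta_t)\le\Omega(S,P)+2\tau\Lambda\le4\tau\Lambda=\Gamma/2.$$

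(c) Fix $A$ of rank at most $k$ and let $E=C_T-A$. Build a matrix $S^E$ during the epoch by appending row $t$ of $E$ in round $t$ and multiplying by the same $F$ at each shrink. All rows of $S-S^E$ lie in the row space of $A$.

At a shrink, $\bar FSPS^\top\bar F^\top=\operatorname{diag}(\min(\lambda_i,\sigma))$. So the $\tau$ largest singular values of $\bar FSP^{1/2}$ equal $\sqrt\sigma$. This matrix differs from $\bar FS^EP^{1/2}$ by a matrix of rank at most $k$. By the Eckart–Young theorem,
$$(\tau-k)\sigma\le\|\bar FS^EP^{1/2}\|_F^2\le\operatorname{tr}\big(P_{\rm last}(\bar FS^E)^\top\bar FS^E\big),$$
where $P_{\rm last}\succeq P$ is the last weight of the epoch. Since $F^\top F+\bar F^\top\bar F=I$, the matrices $(\bar FS^E)^\top\bar FS^E$ sum over the shrinks to at most $E^\top E$. By (R1),
$$(\tau-k)\Delta\le\operatorname{tr}(P_{\rm last}E^\top E)\le\Gamma\nu(E^\top E)/\rho^2.$$
Taking the infimum over $A$ completes the proof. □

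The comparator $S_t\boldsymbol\beta^*$ in (2) changes with time. The next lemma shows that it can be treated as a fixed vector of length $\|C_T\boldsymbol\beta^*\|_2$. We use the elementary inequality
$$\theta x-ce^x\le\theta\ln(1+\theta/c)\qquad(\theta\ge0,\ c>0,\ x\in\mathbb R).\tag{9}$$

**Lemma 4.** *Let $\kappa$ be the number of epochs and $B_1=\sqrt\Gamma\|C_T\boldsymbol\beta^*\|_2$. Then*
$$\sum_{t=1}^T\langle\mathbf a_t,\mathbf z_t-S_t\boldsymbol\beta^*\rangle\le\epsilon+B_1\kappa+B_1\ln(1+2B_1/\epsilon).$$

*Proof.* For the analysis only, let $\tilde S$ consist of the current sketch, all discarded blocks $\bar FS$, and the final sketches of all earlier epochs, stacked vertically. Form $\tilde{\mathbf b}$ from $\mathbf b$ in the same way. A shrink multiplies $\tilde S$ and $\tilde{\mathbf b}$ by a common isometry, and starting an epoch changes neither. By induction, after round $t$,
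$$\tilde S^\top\tilde S=G_t,\qquad\|\tilde{\mathbf b}\|_2=N,\qquad\tilde S^\top\tilde{\mathbf b}=-\sum_{s\le t}S_s^\top\mathbf a_s.$$
In particular, $\|\mathbf b\|_2\le N$ always holds. With the final values,
$$-\sum_{t=1}^T\langle\mathbf a_t,S_t\boldsymbol\beta^*\rangle=\langle\tilde{\mathbf b},\tilde S\boldsymbol\beta^*\rangle\le N\|C_T\boldsymbol\beta^*\|_2=\eta NB_1.\tag{10}$$

Now let $\phi=\epsilon\cosh(\eta N)e^{-\eta^2\alpha}$. In round $t$, put $a=\|\mathbf a_t\|_2$. Using the values before step 6, write $\langle\mathbf b,\mathbf a_t\rangle=Nx$ with $|x|\le a$. We claim that
$$\cosh\big(\eta\sqrt{N^2-2Nx+a^2}\big)e^{-\eta^2a^2}\le\cosh(\eta N)-\eta x\sinh(\eta N).$$
The left side is convex in $x$, because $\cosh\sqrt{\cdot}$ has a power series with nonnegative coefficients. The right side is affine, so it suffices to check $x=\pm a$. With $y=\eta x$, the left side then equals $\frac12e^{\eta N}e^{-y-y^2}+\frac12e^{-\eta N}e^{y-y^2}$. We have $|y|\le1/2$ by Lemma 3(a) and $\Gamma\ge4$. The claim follows from $e^{y-y^2}\le1+y$, which holds for $|y|\le1/2$, applied to $\pm y$.

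The claim says that $\phi$ decreases by at least $\langle\mathbf a_t,\mathbf z_t\rangle$ in round $t$. Initially $\phi=\epsilon$, and finally $\eta^2\alpha\le\kappa$ by Lemma 3(b). Hence
$$\sum_{t=1}^T\langle\mathbf a_t,\mathbf z_t\rangle\le\epsilon-\frac\epsilon2e^{\eta N-\kappa}.$$
Add (10) and apply (9) with $x=\eta N-\kappa$. □

### 4.2 Proof of Theorem 1

Let $h$ epochs end by halting and $j$ end by doubling $\rho$. Counting the last epoch, which may be empty, we have $\kappa=h+j+1$.

We first bound the scale. By Lemma 3(c), a doubling requires $\Lambda<\Gamma\mathcal E_k^2/((\tau-k)\rho^2)$, that is, $\rho^2<8\tau\mathcal E_k^2/(\tau-k)$. After any doubling, therefore,
$$\rho\le6\sqrt{\tau/(\tau-k)}\,\mathcal E_k.\tag{11}$$
So $\rho$ never exceeds $\bar\rho=6\sqrt{\tau/(\tau-k)}\,\mathcal E_k+2K\Gamma L$. Inequality (11) also holds for $k=0$, and $\mathcal E_0\le L\sqrt T$ by subadditivity. Since initially $\rho\ge16L$, we get $2^j\le\sqrt T$.

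Next, consider the residuals in an epoch $\mathcal I$. By (R3) and Lemma 3(b),
$$\sum_{t\in\mathcal I}\langle\mathbf r_t,\mathbf w_t\rangle\le\omega\Big(\frac1\Gamma\sum_{t\in\mathcal I}\mathbf r_t^\top P_t^+\mathbf r_t-2\cdot\mathbb 1[\text{halt}]\Big)\le\omega\big(1-2\cdot\mathbb 1[\text{halt}]\big).$$
For a completed epoch, the last expression is exactly the decrease of $2\omega$ in step 10. For the last epoch, it is $\omega_{\rm last}=\frac\epsilon2(3/2)^h2^{-j}$. Telescoping gives
$$\sum_{t=1}^T\langle\mathbf r_t,\mathbf w_t\rangle\le\epsilon-\omega_{\rm last}\le\epsilon-\frac{\epsilon}{2\sqrt T}\Big(\frac32\Big)^h.\tag{12}$$
Applying (R2) to each epoch, we also have
$$-\sum_{t=1}^T\langle\mathbf r_t,\boldsymbol\beta^*\rangle\le\kappa K\bar\rho\|\boldsymbol\beta^*\|.\tag{13}$$

Note that $B=B_1+K\bar\rho\|\boldsymbol\beta^*\|$. Combining (2), (12), (13) and Lemma 4 yields
$$R(T)\le2\epsilon+B\ln(1+2B/\epsilon)+B(j+1)+\Big[Bh-\frac{\epsilon}{2\sqrt T}\Big(\frac32\Big)^h\Big].$$
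Since $1/\ln(3/2)\le2.5$, inequality (9) bounds the bracket by $2.5B\ln(1+5B\sqrt T/\epsilon)$. Both logarithms, as well as $j+1\le1+\frac12\log_2T$, are at most $\ln(5T(1+B/\epsilon))$. This proves (4). □

### 4.3 Proofs of Theorem 2 and Corollary 1

*Property (R3).* For $m\ge0$, define
$$\psi(y,m)=4|y|^q+\chi(y,m),\qquad\chi(y,m)=2(q-1)m^q-2qm^{q-1}|y|.$$
The function $\chi$ underlies the pathwise Doob inequality [19]. The minimum of $\psi$ over $y$ is attained at $|y|=2^{-1/(q-1)}m$. Since $1-2^{-x}\ge x/2$ on $[0,1]$,
$$\psi(y,m)\ge2(q-1)\big(1-2^{-1/(q-1)}\big)m^q\ge m^q.\tag{14}$$

Consider one coordinate in one step, and mark updated values with primes. We have $\partial_m\chi(y',m)=2q(q-1)m^{q-2}(m-|y'|)\le0$ whenever $m\le|y'|$. Together with $|y'|\ge|y|+\operatorname{sgn}(y)\delta$, this gives
$$\chi(y',m')\le\chi(y',m)\le\chi(y,m)-2qm^{q-1}\operatorname{sgn}(y)\delta.$$
Since $|y|,|y'|,\sqrt{v'}\le\mu'$, Taylor's theorem and convexity give
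$$4|y'|^q\le4|y|^q+4q\operatorname{sgn}(y)|y|^{q-1}\delta+2q(q-1)(\mu')^{q-2}\delta^2,$$
$$(v')^{q/2}\le v^{q/2}+\tfrac q2(\mu')^{q-2}\delta^2.$$
Add these three inequalities and use $\delta=-x/(4q)$ and $2q(q-1)+q/2\le2q^2$. The quantity $\psi(y,m)+v^{q/2}$ then increases by at most $-xu+\pi'x^2/8$. Summing over coordinates and steps, and using (14), we obtain
$$\sum_i(m_i^q+v_i^{q/2})\le-\sum_{l\le s}\langle\mathbf x_l,\mathbf u_l\rangle+\sum_{l\le s}\mathbf x_l^\top Q_l\mathbf x_l.$$
The left side is nonnegative, and it is at least $2$ upon halting. This proves (R3).

*Property (R2).* Before any step, the learner has not halted, so $\|\boldsymbol\mu\|_q^q<2$. The step increases $\mu_i$ by at most $|\delta_i|$, and $\|\boldsymbol\delta\|_q\le1/(4q)$. Thus, at all times,
$$\|\boldsymbol\mu\|_q\le2^{1/q}\Big(1+\frac1{4q}\Big)<\frac74.\tag{15}$$
We have $\|\sum_l\mathbf x_l\|_q=4q\|\mathbf y\|_q$ and $\nu(\sum_l\mathbf x_l\mathbf x_l^\top)^{1/2}=4q\|\sqrt{\mathbf v}\|_q$. Both are at most $4q\|\boldsymbol\mu\|_q\le7q$.

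*Property (R1).* The weights are nondecreasing because $\boldsymbol\mu$ is. If $q=2$, then $\boldsymbol\pi=\mathbf 1$. If $q>2$, then $\pi_i\le d^{-(q-2)/q}+2\mu_i^{q-2}$, and (15) gives
$$\|\boldsymbol\pi\|_{q/(q-2)}\le1+2\|\boldsymbol\mu\|_q^{q-2}\le1+4e^{1/4}<7.$$
In both cases, Hölder's inequality gives $\operatorname{tr}(QH)\le\frac78\nu(H)$. So Algorithm 2 is a $7q$-residual learner.

To deduce (5), note that $\|\mathbf x\|_{\bar q}\le d^{1/\bar q-1/q}\|\mathbf x\|_q\le e\|\mathbf x\|_q$. Hence $\|\mathbf g_t\|_{\bar q}\le eL$ and $\mathcal E_{k,\bar q}\le e\,\mathcal E_{k,q}$. The exponent $\bar p$ conjugate to $\bar q$ is at least $p$, so $\|\boldsymbol\beta^*\|_{\bar p}\le\|\boldsymbol\beta^*\|_p$. Theorem 1 with $K=7\bar q$ gives (5), and the complexities were established in Section 3.2.1. □

*Proof of Corollary 1.* By interpolation, $\|\mathbf g_t\|_q\le L_q$. Let $I_0=\lceil\ln(2d)\rceil$. Run one copy of ADA-WFD for each power of two $\tau'<2\tau$ and each $q'\in\{2I_0/i:1\le i\le I_0\}$, with gradient bound $L_{q'}$. Divide $\epsilon$ equally among the copies. Following [17], play the sum of their predictions and give each of them the linear loss $\langle\mathbf g_t,\cdot\rangle$. The sketching sizes sum to $O(\tau I_0)$, which gives the complexities.

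The regret is at most the regret of any one copy against $\boldsymbol\beta^*$ plus the regrets of the others against $\mathbf 0$. By (4), each of the latter is at most twice that copy's share of $\epsilon$.

Given $p$ and $k$, choose the least $\tau'\ge\max(1,2k)$, and choose $q'$ with $0\le1/q'-1/q\le1/(2I_0)$. Then $\tau'\le4(k+1)$, $q'\le2I_0$, and $\|\boldsymbol\beta^*\|_{p'}\le\|\boldsymbol\beta^*\|_p$ for the conjugate $p'$ of $q'$. Since $d^{1/(2I_0)}\le2$, we also have $\mathcal E_{k,q'}\le2\mathcal E_{k,q}$ and $L_{q'}\le2L_q$. Applying Theorem 1 with $K=7q'$ to this copy proves the claim. □

### 4.4 Proof of Theorem 3

We first establish two properties of the majorant:
$$e^{V_s}\preceq W_s,\qquad\overline{\operatorname{tr}}\,W_s\le J^2\,\overline{\operatorname{tr}}\,e^{V_s}.\tag{16}$$
The matrix $Z_s$ is the sum of $I$ and the increments $Z_l-Z_{l^-}$ along the chain $s,s^-,\dots$. There are at most $J$ summands. For symmetric matrices, $(\sum_{i=1}^JH_i)^2\preceq J\sum_{i=1}^JH_i^2$, which proves the first property.

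For the second, let $l'\le l$, and let $\mathbf f$ be a unit eigenvector of $V_{l'}$ with eigenvalue $\lambda$. Jensen's inequality and $V_l\succeq V_{l'}$ give
$$\mathbf f^\top Z_l\mathbf f\ge\exp(\mathbf f^\top V_l\mathbf f/2)\ge e^{\lambda/2}.$$
Multiplying by $e^{\lambda/2}$ and summing over an eigenbasis yields $\operatorname{tr}(Z_lZ_{l'})\ge\operatorname{tr}(Z_{l'}^2)$. Therefore
$$0\le\operatorname{tr}\big((Z_l-Z_{l'})^2\big)\le\operatorname{tr}e^{V_l}-\operatorname{tr}e^{V_{l'}}.$$
The intervals $(l^-,l]$ have at most $J-1$ different lengths, and those of equal length are disjoint. Summing over each length gives $\overline{\operatorname{tr}}\,W_s\le J\big(1+(J-1)(\overline{\operatorname{tr}}\,e^{V_s}-1)\big)$, which completes the proof of (16).

*Property (R1).* The matrices $W_s$ are positive semidefinite and nondecreasing, so the same holds for $Q_s$. If step $s$ is performed, then $\Phi_{s-1}<4$. Since $V_s\preceq V_{s-1}+\gamma^{-2}I$, we have $\overline{\operatorname{tr}}\,e^{V_s}\le4e^{1/\gamma^2}<9$. By (16), $\overline{\operatorname{tr}}\,W_s\le\gamma^2$, and this also holds for $s=0$. Hence $\operatorname{tr}(Q_sH)\le\gamma^{-2}\,\overline{\operatorname{tr}}(W_s)\,\nu(H)\le\nu(H)$.

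*Property (R2).* From $\Phi_{s-1}<4$, the largest eigenvalues of $V_{s-1}$ and $X_{s-1}-V_{s-1}$ are at most $\ln(8n)$. The spectrum of $X_{s-1}$ is symmetric about zero, so $\|X_{s-1}\|_{\rm op}\le2\ln(8n)$. Including step $s$, we get
$$\Big\|\sum_{l\le s}\mathbf x_l\Big\|_{\rm op}\le2\gamma\ln(8n)+1\le K,\qquad\nu\Big(\sum_{l\le s}\mathbf x_l\mathbf x_l^\top\Big)\le\gamma^2\ln(8n)+1\le K^2.$$

*Property (R3).* Since $\|Y_s\|_{\rm op}\le1/2$, we have $e^{-Y_s-Y_s^2}\preceq I-Y_s$. The Golden–Thompson inequality states that $\operatorname{tr}e^{H+H'}\le\operatorname{tr}(e^He^{H'})$ for symmetric $H,H'$. It gives
$$\overline{\operatorname{tr}}\,e^{X_s-V_s}\le\overline{\operatorname{tr}}\,e^{X_{s-1}-V_{s-1}}-\langle\mathbf x_s,\mathbf u_s\rangle.$$
By convexity of the trace exponential and (16),
$$\overline{\operatorname{tr}}\,e^{V_s}-\overline{\operatorname{tr}}\,e^{V_{s-1}}\le\overline{\operatorname{tr}}(e^{V_s}Y_s^2)\le\mathbf x_s^\top Q_s\mathbf x_s.$$
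Summing and using $\Phi_0=2$, we obtain
$$\sum_{l\le s}\langle\mathbf x_l,\mathbf u_l\rangle\le\sum_{l\le s}\mathbf x_l^\top Q_l\mathbf x_l-(\Phi_s-2).$$
Because $e^H\succeq I+H$ and $\operatorname{tr}X_s=0$, we always have $\Phi_s\ge2$. Upon halting, $\Phi_s\ge4$. This proves (R3), and the regret bound follows from Theorem 1. □

### 4.5 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* In the $d\times d$ Sylvester–Hadamard matrix, let $\mathbf h_1,\dots,\mathbf h_T$ be the rows that begin with $(1,1)$, and let $\mathbf v$ be a row that begins with $(1,-1)$. For arbitrary signs $\xi_t$, put
$$\mathbf g_t=\xi_t\sqrt T\,\mathbf v-\mathbf h_t,\qquad\boldsymbol\beta^*=(1,1,0,\dots,0)^\top.$$
Then $\langle\mathbf g_t,\boldsymbol\beta^*\rangle=-2$, so $\|C_T\boldsymbol\beta^*\|_2=2\sqrt T$. Removing the component along $\mathbf v$ shows that $\mathcal E_{1,\infty}\le\sqrt T$. Also $\|\mathbf g_t\|_\infty\le\sqrt T+1$. Theorem 2 now gives the first property.

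If $\boldsymbol\beta_t$ lies in the span of the earlier gradients, then $\langle\mathbf h_t,\boldsymbol\beta_t\rangle=0$. Choose $\xi_t$ so that $\xi_t\langle\mathbf v,\boldsymbol\beta_t\rangle\ge0$. Every round then contributes at least $2$ to the regret, which gives the second property.

For the third, every entry of $C_T$ has magnitude at least $\sqrt T-1$. Moreover, $C_TC_T^\top=dI+dT\boldsymbol\xi\boldsymbol\xi^\top\succeq dI$. So $G_T$ has rank $T$, and $\mathcal E_{k,2}^2\ge(T-k)d\ge T^2$ for $k\le T/2$. □

*Proof of Proposition 2.* Index the coordinates by $v\in\{\pm1\}^m$, and divide time into $m$ blocks of $n$ rounds. Draw independent uniform signs $\xi_t$. Let $\theta_i$ be the sign of their sum over block $i$, with ties resolved as $+1$. For $t$ in block $i$, set
$$\mathbf g_t(v)=-\xi_tv_i\,\mathbb 1[v_1=\theta_1,\dots,v_{i-1}=\theta_{i-1}].$$
Let $\boldsymbol\beta^*$ be the basis vector indexed by $\theta=(\theta_1,\dots,\theta_m)$. Its column has entries $\pm1$, so $\|C_T\boldsymbol\beta^*\|_2=\sqrt{mn}$.

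The learner has expected loss zero. The comparator has expected loss $-m\,\mathbb E|Z|$, where $Z$ is a sum of $n$ independent signs. By Hölder's inequality, $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge\sqrt{n/3}$. Some outcome therefore has $R(T)\ge m\sqrt{n/3}$.

To bound the approximation error, let $b=\lceil m/k\rceil$. For a column $v$, let $i$ be the first index with $v_i\ne\theta_i$, taking $i=m$ if $v=\theta$. This column agrees with column $\theta$ before block $i$ and vanishes after block $i$. Approximate it by column $\theta$ truncated to its first $b\lfloor(i-1)/b\rfloor$ blocks. At most $k$ different truncations occur, and each column error has squared norm at most $nb$. Since $d^{1/q}\le2$ for $q\ge m$, we obtain $\mathcal E_{k,q}\le2\sqrt{nb}$.

For the last assertion, take $n=m^8$, $k=\lceil m^{1-c}\rceil$, $\tau=2k$, $L=2$, $\epsilon=1$, and any $q\ge m$. Then $\bar q=\Theta(m)$. With the coefficient $\bar q^{1-c}$, the first two terms of (5) would be at most $m^{1-c/2}\sqrt n$, and the third at most $m^3$, up to constants and powers of $\ln m$. The logarithm in (4) is $O(\ln m)$. For large $m$, this contradicts $R(T)\ge m\sqrt{n/3}$. □

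## 5 Conclusion

We have shown that a sketched adaptive method can pay for the approximation error of the gradients in a non-Euclidean norm. For every $\ell_p$ norm with $p\in[1,2]$, ADA-WFD does so with the $O(\tau d)$ space and average time of ADA-FFD, and with a nearly optimal dependence on the dual exponent. The same reduction handles the nuclear norm. For sparse comparators, the improvement over ADA-FULL and its FD variants can be polynomial in the dimension. Constrained domains, sharp logarithmic factors, and an empirical evaluation remain for future work.
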